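# On the price of stable dividends for funds with assets and liabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a company whose assets and liabilities are correlated geometric Brownian motions. How far can the variance of its discounted dividends until ruin be reduced, if at most $\varepsilon$ of their maximal expectation is given up? For a company starting at or below the optimal barrier, we find the exact order as $\varepsilon\downarrow0$, with a lower bound over all admissible strategies and matching constructions.

The answer depends on an explicit Pareto index $k>1$, which falls when the barrier rises. The least variance is of order $\varepsilon^{-(2-k)/(k-1)}$ if $k<2$, and $\log(1/\varepsilon)$ if $k=2$. For $2<k<3$ the largest reduction in variance is of order $\varepsilon^{(k-2)/(k-1)}$. If the solvency constraint is slack and an explicit coefficient is non-zero, the reduction is of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ for $k=3$ and $\sqrt\varepsilon$ for $k>3$, and we give the sharp constants.

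We also show that no constant barrier is optimal under a bound on the coefficient of variation that excludes the value-maximising barrier. This holds both with ruin and with forced capital injections. It disproves a conjecture of Avanzi, Chen, Henriksen and Wong, read as a statement about all admissible strategies.

**Keywords:** Optimal dividends, Variance, Funding ratio, Solvency, Capital injections, Heavy tails

## 1 Introduction

### 1.1 Motivation and main contributions

The stability problem of actuarial risk theory asks how a company should weigh the value of its distributions against their risk. Gerber and Shiu (2003) proposed a model with random assets and liabilities, in which dividends are paid when the funding ratio reaches a barrier. Decamps, De Schepper and Goovaerts (2009) proved that such a strategy maximises expected discounted dividends. Avanzi, Chen, Henriksen and Wong (2023), hereafter ACHW, extended this to a solvency constraint of the type used by Paulsen (2003), and to forced capital injections.

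ACHW also report simulations in which the solvency constraint lowers the coefficient of variation of the dividends at little cost in expectation. They expect similar conclusions for other parameters (their Section 4.1). In their Remark 1.1 they propose a bound on the coefficient of variation, and conjecture that a barrier strategy is still optimal.

We determine how much variance can be removed at a small cost in expectation. There are three contributions.

1. In the model with ruin, discounted dividends under a barrier have a Pareto tail. Its index $k$ is explicit and strictly decreasing in the barrier (Theorem 2.4). A solvency constraint can therefore make a finite variance infinite.
2. In the same model, started at or below the optimal barrier, we bound the variance of every strategy that loses at most $\varepsilon$ in expectation (Theorem 2.8). As $\varepsilon\downarrow0$, its order is attained either by capping total discounted dividends or by a barrier that moves linearly with discounted liabilities. Three of the five regimes have sharp constants. In the other two we determine the order only.
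3. With ruin or with capital injections, every barrier strategy of finite variance, other than the value-maximising one, can be strictly improved in value, variance and coefficient of variation at once (Theorem 3.2).

Related work on the risk of dividends mostly concerns a one-dimensional surplus. See Gerber and Shiu (2004, moments under a barrier, all of them finite), Avanzi, Falden and Steffensen (2023, a linear-quadratic criterion), Cao, Li, Young and Zou (2025, mean-variance equilibria rather than optimisation at time zero), and Avanzi, Wong and Zhu (2026, value against survival time). Time-dependent barriers arise under exponential utility in Grandits, Hubalek, Schachermayer and Žigo (2007). Closest in method are Eisenberg and Krühner (2023), who bound the suboptimality of a strategy by applying Itô's formula to its performance function along an arbitrary competitor. We know of no earlier lower bound on the variance over all strategies in the asset and liability model.

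Two underlying ideas are classical. Random discounting produces power tails (Kesten, 1973; Goldie, 1991), and discarding high outcomes can improve a mean-variance criterion (see Cui, Li, Wang and Zhu, 2012). The main new step is a two-sided tail estimate that holds uniformly over nearly optimal strategies (Lemma 2.3).

Section 2 treats the least variance, Section 3 the conjecture, and Section 4 two examples.

### 1.2 The bivariate asset and liability process

Let $W_1,W_2$ be independent Brownian motions, with their usual filtration $\{\mathcal F_t\}$. Under a strategy $\pi$ with aggregate dividends $D$, the assets and liabilities satisfy

$$dX_1=\mu_AX_1dt+\sigma_AX_1dW_1-dD,\qquad dX_2=\mu_LX_2dt+\sigma_LX_2\big(\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2\big).$$

As in ACHW, $\sigma_A,\sigma_L>0$, $|\rho|<1$, and the discount rate $\delta>0$ satisfies $\delta>\mu_A>\mu_L$. The initial values are $a_0$ and $m_0$. The funding ratio is $Y=X_1/X_2$, and $y_0=a_0/m_0$. We write

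$$\mu=\mu_A-\mu_L,\quad \nu=\delta-\mu_A,\quad \sigma^2=\sigma_A^2+\sigma_L^2-2\rho\sigma_A\sigma_L,\quad \eta=\rho\sigma_A\sigma_L-\sigma_L^2 .$$

## 2 The least variance under a solvency constraint

### 2.1 Model formulation

After rescaling the liabilities, the ruin level is $1$ and the time of ruin is $\tau=\inf\{t:Y_t\le1\}$. Fix a solvency level $\alpha_1\ge1$, where $\alpha_1=1$ means that there is no solvency constraint. A strategy is *admissible* if $D$ is adapted, càdlàg, non-decreasing and constant after $\tau$, with $D_{0-}=0$ and $\int \mathbf 1_{\{Y_t<\alpha_1\}}dD_t=0$. Put

$$A_t=e^{-\delta t}X_1(t),\qquad M_t=e^{-\delta t}X_2(t),\qquad Z_t=\int_{[0,t]}e^{-\delta s}dD_s,\qquad Z=Z_\infty .$$

Let $\zeta_1<0$ and $\zeta_2>1$ be the roots of $\frac12\sigma^2\zeta(\zeta-1)+\mu\zeta=\delta-\mu_L$. By Theorem 2.5 of ACHW, $\mathbb EZ$ is maximised by the barrier strategy at

$$\beta=\max(\alpha_1,\beta_0),\qquad \beta_0=\Big(\frac{\zeta_1(\zeta_1-1)}{\zeta_2(\zeta_2-1)}\Big)^{1/(\zeta_2-\zeta_1)}>1 .$$

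Let $Z^*$ be its discounted dividends, $J^*=\mathbb EZ^*$ and $\Sigma_0=\operatorname{Var}Z^*$. **Throughout Section 2 we assume $1<y_0\le\beta$.** We study

$$\Sigma(\varepsilon)=\inf_{\pi\in\Pi_\varepsilon}\operatorname{Var}Z,\qquad \Pi_\varepsilon=\{\pi\text{ admissible}:\mathbb EZ\ge J^*-\varepsilon\}.$$

The positive constants $c,C$ may change from line to line. They depend on the parameters and the initial state, but not on $\pi$, $\varepsilon$ or the level $r$ below. We write $f\asymp g$ if $cg\le f\le Cg$.

### 2.2 The index of a barrier

Let $\mathscr L$ be the generator of $(A,M)$ without dividends, and write $y=a/m$. Then

$$\mathscr L\big(m^pw(y)\big)=m^p\Big[\tfrac12\sigma^2y^2w''+(\mu+(p-1)\eta)yw'+\big(\tfrac12p(p-1)\sigma_L^2-p(\delta-\mu_L)\big)w\Big].\tag{2.1}$$

Let $w_p$ make the bracket vanish, with $w_p(1)=0$ and $w_p'(1)=1$. It is smooth in $(p,y)$, and $w_1(y)=(y^{\zeta_2}-y^{\zeta_1})/(\zeta_2-\zeta_1)$. Define

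$$P_p(s)=p(\sigma^2s^2+2\eta s+\sigma_L^2)+(2\mu-2\eta-\sigma^2)s-2(\delta-\mu_L)-\sigma_L^2 .$$

Set $\Theta(p)=\int_0^\infty\sigma^2P_p(s)^{-1}ds$ if $P_p>0$ on $[0,\infty)$, and $\Theta(p)=\infty$ otherwise.

**Lemma 2.1.** *For every $b>1$, the equation $\Theta(p)=\log b$ has a unique solution $k(b)$. It exceeds $1$ and is continuous and strictly decreasing in $b$. If $1\le p<k(b)$, then $w_p'>0$ on $[1,b]$. If $p=k(b)$, then $w_p'>0$ on $[1,b)$ and $w_p'(b)=0$.*

*Proof.* See Appendix A. ∎

From now on $k=k(\beta)$. Our results involve the constants

$$v_0=\frac{w_1(\beta)}{w_1'(\beta)},\qquad \gamma=\frac{\nu}{\sigma^2\beta^2},\qquad \Gamma=2v_0\frac{w_2''(\beta)}{w_2'(\beta)}-2\quad(k>2),$$

$$I_p=\frac{m_0^pw_p(y_0)}{w_p'(\beta)}\quad(1\le p<k),\qquad I_*=\frac{m_0^kw_k(y_0)}{-\partial_pw_p'(\beta)|_{p=k}} .$$

Note that $I_1=J^*$. Lemma 2.5 shows that $0<I_*<\infty$.

### 2.3 A quantitative verification lemma

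The process $S=A+Z$, stopped at $\tau$, satisfies $dS=A(-\nu\,dt+\sigma_AdW_1)$. It is a continuous positive supermartingale, and $M\le A\le S$ up to ruin. For $r\ge a_0$ put

$$T_r=\tau\wedge\inf\{t:S_t\ge r\},\qquad q(r)=\mathbb P(T_r<\tau).$$

A dividend moves $(A,M,Z)$ in the direction $(-1,0,1)$. In integrals against $dZ$, a jump is integrated along this segment, as in Zhu (1992). Integrals without limits run over $[0,\tau]$. For a function $F(a,m,z)$, write $F(T)$ for its value at time $T$, and put $\mathscr DF=F_a-F_z$. For stopping times $T\le T'\le T_r$, with $T=0-$ allowed, Itô's formula gives

$$\mathbb EF(T')-\mathbb EF(T)=\mathbb E\int_T^{T'}\mathscr LF\,dt-\mathbb E\int_T^{T'}\mathscr DF\,dZ .\tag{2.2}$$

Each $F$ used below is $C^1$, and is $C^2$ except at one value of $y$ or of $a+z$. On $\{a+z\le r\}$, both $\mathscr DF$ and $(|aF_a|+|mF_m|+|\mathscr LF|)/a$ are bounded. Since $\mathbb E\int A\,dt\le a_0/\nu$, the stochastic integrals are bounded in $L^2$. On $\{\tau=\infty\}$ we have $A_t,M_t\to0$, and $F(\infty)$ denotes the limit.

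If $F=mg(y)$ has bounded first derivatives and $|\mathscr LF|\le Ca$, then (2.2) also holds with $T'=\tau$. Indeed, $A$ is dominated by a geometric Brownian motion with mean $a_0e^{-\nu t}$.

Fix $\bar b>\beta$ so close to $\beta$ that $w_p>0$ on $(1,\bar b]$ for those $p\in\{2,3,k\}$ with $p\le k$. Let $v=w_1/w_1'(\beta)$ on $[1,\bar b]$, continued linearly beyond $\bar b$ as a $C^1$ function. Define

$$V=mv(y),\qquad \ell(y)=v'(y)-1,\qquad h(y)=\min(y,\bar b)-\beta .$$

Because the linear part starts at $\bar b$ rather than $\beta$, the function $\ell$ measures the cost of paying dividends on either side of $\beta$.

**Lemma 2.2.** *On $[\alpha_1,\infty)$ we have $\ell\ge ch^2$. Moreover, $\ell\ge c|h|$ there if $\alpha_1>\beta_0$, and $h^2/\ell=1/\gamma+O(|h|)$ if $\alpha_1\le\beta_0$. Every admissible strategy satisfies*

$$J^*-\mathbb EZ=\mathbb E\int\ell\,dZ+\mathbb E\int(-\mathscr LV)\,dt,\qquad -\mathscr LV\asymp a\mathbf 1_{\{y>\bar b\}} .\tag{2.3}$$

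*Consequently, for $\pi\in\Pi_\varepsilon$ and every stopping time $T\le\tau$,*

$$\mathbb E\int(|\ell|+h^2)\,dZ+\mathbb E\int A\mathbf 1_{\{Y>\bar b\}}dt\le C\varepsilon,\qquad \mathbb E(Z-Z_T)\ge\mathbb EV(T)-\varepsilon .\tag{2.4}$$

*Proof.* By the formula for $w_1$, its second derivative is negative below $\beta_0$ and positive above. Differentiating the equation for $w_1$ gives $\frac12\sigma^2\beta_0^2w_1'''(\beta_0)=\nu w_1'(\beta_0)$. The claims about $\ell$ follow from Taylor's formula and compactness of $[1,\bar b]$.

We have $\mathscr LV=0$ for $y<\bar b$, while for $y>\bar b$

$$-\mathscr LV=\frac{m}{w_1'(\beta)}\Big[\tfrac12\sigma^2\bar b^2w_1''(\bar b)+\nu w_1'(\bar b)(y-\bar b)\Big]\asymp a .$$

Also $\mathscr DV=1+\ell$, $V(0-)=J^*$ and $V(\tau)=0$. Apply (2.2) from $0-$ to $\tau$, and then from $T$ to $\tau$. ∎

### 2.4 The tail of the dividends

For $p\in\{2,3,k\}$ with $p\le k$, choose $f_p\in C^2[1,\infty)$ equal to $w_p$ on $[1,\bar b]$, positive on $(1,\infty)$ and eventually constant. Then $H_p=m^pf_p(y)$ vanishes at ruin, and

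$$|\mathscr LH_p|\le Cm^p\mathbf 1_{\{y>\bar b\}},\qquad \mathscr DH_p=m^{p-1}\big(w_p'(\beta)+w_p''(\beta)h+O(h^2)\big).\tag{2.5}$$

Since $Z_t\le S_t$, for $n>1$ we have

$$N_n(r):=\mathbb E\int_0^{T_r}S^{n-1}dZ\le\mathbb E\sup_{t\le T_r}S_t^n\le a_0^n+n\int_{a_0}^rs^{n-1}q(s)\,ds .\tag{2.6}$$

For $\pi\in\Pi_\varepsilon$ and $j>0$, the Cauchy–Schwarz inequality and (2.4) give

$$\mathbb E\int_0^{T_r}S^j|h|\,dZ\le C\sqrt{\varepsilon N_{2j+1}(r)} .\tag{2.7}$$

The next lemma shows that a loss of $\varepsilon$ cannot change the order of the tail well below the level

$$R=\varepsilon^{-1/(k-1)} .$$

**Lemma 2.3.** *For all $\varepsilon>0$ and $\pi\in\Pi_\varepsilon$,*

$$q(r)\le C(r^{-k}+\varepsilon/r)\quad(r\ge a_0),\qquad \mathbb E(Z-r)^+\ge cr^{1-k}\quad(a_0\le r\le cR).$$

*Proof.* As $S$ is a supermartingale, $rq(r)$ is non-increasing and at most $a_0$. If $R\le2a_0$, this gives the first bound, and the second is vacuous for $c<1/2$. So assume $R>2a_0$.

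*Upper bound.* By the same monotonicity, it suffices to bound the finite number

$$Q=\max\Big(1,\sup_{a_0\le r\le R}r^kq(r)\Big).$$

Let $a_0\le r\le R$. By (2.6), $N_{2k-1}(r)\le CQr^{k-1}$. Apply (2.2) to $H_k$, using $w_k'(\beta)=0$, (2.4), (2.5) and (2.7). We obtain

$$|\mathbb EH_k(T_r)-H_k(0-)|\le C\sqrt{Q\varepsilon r^{k-1}}+C\varepsilon r^{k-1}\le C\sqrt Q\,(r/R)^{(k-1)/2}.\tag{2.8}$$

In particular $\mathbb EH_k(T_r)\le C\sqrt Q$.

Next apply (2.2) to $F=((a+z-r)^+)^2$ between $T_r$ and $T_{2r}$. There $\mathscr DF=0$ and $\mathscr LF\le\sigma_A^2a^2\le2r\sigma_A^2a$. Since $A\le\bar bM+A\mathbf 1_{\{Y>\bar b\}}$,

$$rq(2r)\le2\sigma_A^2\,\mathbb E\int_{T_r}^\tau A\,dt\le C\varepsilon+C\,\mathbb E\int_{T_r}^\tau M\,dt .$$

The function $g(y)=1-y^{\zeta_1}$ is increasing, with $0\le g\le Cf_k$ and $\mathscr L(mg)=-(\delta-\mu_L)m$. By (2.2), the last expectation is therefore at most $C\,\mathbb E[M_{T_r}f_k(Y_{T_r});T_r<\tau]$.

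For $\lambda\in(0,1)$, separate the cases $M_{T_r}\le\lambda r$ and $M_{T_r}>\lambda r$. This gives

$$rq(2r)\le C\varepsilon+C\lambda rq(r)+C(\lambda r)^{1-k}\,\mathbb EH_k(T_r),$$

with $C$ independent of $\lambda$. Multiply by $2^kr^{k-1}$ and take the supremum, noting that $r^kq(r)\le C$ on $[a_0,2a_0]$. Then

$$Q\le C+C\lambda Q+C\lambda^{1-k}\sqrt Q .$$

Choosing $\lambda$ with $C\lambda\le1/2$ proves $Q\le C$.

*Lower bound.* For a small $c_0$ and $a_0\le r\le c_0R$, (2.8) now gives $\mathbb EH_k(T_r)\ge H_k(0-)/2$. Since $f_k\le Cv$ and $M_{T_r}\le r$, it follows that $\mathbb EV(T_r)\ge cr^{1-k}$. Also $\varepsilon\le c_0^{k-1}r^{1-k}$. After decreasing $c_0$, (2.4) yields $\mathbb E(Z-Z_{T_r})\ge cr^{1-k}$. Therefore

$$\mathbb E(Z-\lambda r)^+\ge\mathbb E[Z-\lambda r;T_r<\tau]\ge\mathbb E(Z-Z_{T_r})-\lambda rq(r)\ge(c-C\lambda)r^{1-k}.$$

Fix $\lambda$ small and replace $r$ by $r/\lambda$. ∎

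**Remark 2.1.** Consider the barrier strategy at any level $b\ge y_0$, and put $b$ in place of $\beta$ in the definitions of Sections 2.2–2.4. Under this strategy $Y<\bar b$, and $h=\ell=0$ holds $dZ$-almost everywhere. Hence (2.4) holds for every $\varepsilon>0$. Lemmas 2.3, 2.5 and 2.6 use near-optimality only through (2.4), so they apply to this strategy too.

**Theorem 2.4.** *Under the barrier strategy at any level $b>1$, we have $\mathbb P(Z>r)\asymp r^{-k(b)}$ as $r\to\infty$. In particular, the variance is finite if and only if $\log b<\Theta(2)$.*

*Proof.* An initial lump sum only adds a constant to $Z$, so assume $y_0\le b$. Use Remark 2.1 and let $\varepsilon\downarrow0$. Then $\mathbb P(Z>r)\le q(r)\le Cr^{-k(b)}$. For $n>1$,

$$cr^{1-k(b)}\le\mathbb E(Z-r)^+\le nr\,\mathbb P(Z>r)+C(nr)^{1-k(b)} .$$

A large fixed $n$ gives the lower bound. ∎

### 2.5 The second moment of the dividends

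In this subsection $\pi\in\Pi_{C_0\varepsilon}$ for a fixed $C_0\ge1$, and still $R=\varepsilon^{-1/(k-1)}$. Error terms refer to $\varepsilon\downarrow0$ and are uniform in $\pi$. By Lemma 2.3 and (2.6),

$$q(R)=O(R^{-k}),\qquad N_n(R)=\begin{cases}O(1),&n<k,\\O(\log R),&n=k,\\O(R^{n-k}),&n>k.\end{cases}\tag{2.9}$$

Together with (2.7), this gives

$$\mathbb E\int_0^{T_R}S^{k-1}|h|\,dZ=O(1),\qquad\text{and}\qquad\mathbb E\int_0^{T_R}S^2|h|\,dZ=o(1)\ \text{ if }k>3.\tag{2.10}$$

Define

$$K_p=\mathbb E\int_0^{T_R}M^{p-1}dZ,\qquad \Delta=\mathbb E\int_0^{T_R}Mh\,dZ .$$

**Lemma 2.5.** *We have $0<I_*<\infty$ and $K_k=I_*\log R+O(1)$. If $k>3$, then $K_3=I_3+o(1)$.*

*Proof.* For $k>3$, apply (2.2) to $H_3$ up to $T_R$. The terminal term and the time integral are $O(R^{3-k})$. So (2.5) and (2.10) give $w_3'(\beta)K_3=H_3(0-)+o(1)$.

For the first claim, choose $\dot f\in C^2[1,\infty)$ equal to $\partial_pw_p|_{p=k}$ on $[1,\bar b]$ and eventually constant. Put

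$$G=m^k\big(f_k(y)\log(m/R)+\dot f(y)\big).$$

For $y<\bar b$ this is $R^k\,\partial_p[(m/R)^pw_p(y)]$ at $p=k$, so $\mathscr LG=0$ there. It also vanishes at ruin. Let $j=\frac34(k-1)$. For $m\le R$,

$$|G|\le CR^k,\qquad|\mathscr LG|\le CR^{k-1}m\mathbf 1_{\{y>\bar b\}},\qquad|\mathscr DG-m^{k-1}\dot f'(\beta)|\le CR^{k-1-j}m^j|h| .$$

Since $2j+1>k$, each of these three bounds contributes $O(1)$ to (2.2), by (2.4), (2.7) and (2.9). As $G(0-)=-H_k(0-)\log R+O(1)$, we obtain

$$-\dot f'(\beta)K_k=H_k(0-)\log R+O(1).$$

Because $K_k\ge0$ and $H_k(0-)>0$, this forces $\dot f'(\beta)<0$, and the claim follows. ∎

**Lemma 2.6.** *We have*

$$\mathbb E[Z^2;T_R=\tau]=\begin{cases}2v_0I_*\log R+O(1),&k=2,\\2v_0I_2-\Gamma\Delta+O(R\varepsilon),&k>2.\end{cases}$$

*If $k>2$, then $\mathbb E(Z^*)^2=2v_0I_2$.*

*Proof.* Let $U=z^2+2zV$. Then $U(0-)=0$, $U(\tau)=Z^2$ and $0\le U\le C(a+z)^2$. Moreover, $\mathscr LU=2z\mathscr LV$ and $\mathscr DU=2z\ell-2V$. Note also that $V=v_0m+mh+O(ah^2)$ and $R^2q(R)=O(R\varepsilon)$. So (2.2) and (2.4) give

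$$\mathbb E[Z^2;T_R=\tau]=2v_0K_2+2\Delta+O(R\varepsilon).$$

If $k=2$, then $R\varepsilon=1$, $\Delta=O(1)$ by (2.10), and Lemma 2.5 applies. If $k>2$, then (2.2) for $H_2$ gives

$$I_2=K_2+\frac{w_2''(\beta)}{w_2'(\beta)}\Delta+O(R\varepsilon),\tag{2.11}$$

and we eliminate $K_2$. For the barrier at $\beta$ we have $\Delta=0$. Letting $\varepsilon\downarrow0$ gives the last claim. ∎

### 2.6 A moving barrier

Lemma 2.6 suggests moving the barrier in the direction of the sign of $\Gamma$, by an amount proportional to $M$. For $k>2$, call the barrier **adjustable** if

$$\alpha_1<\beta_0\text{ and }\Gamma\ne0,\qquad\text{or}\qquad\alpha_1=\beta_0\text{ and }\Gamma>0 .$$

Write $\bar K=I_*\log R$ if $k=3$, and $\bar K=I_3$ if $k>3$. In both cases

$$R^2\varepsilon=R^{3-k}=o(\bar K).\tag{2.12}$$

**Lemma 2.7.** *Let $k\ge3$ and let the barrier be adjustable. Fix $\lambda\in(0,1)$, and put $\theta=\lambda\operatorname{sgn}(\Gamma)\sqrt{\varepsilon/(\gamma\bar K)}$. Use the barrier $\beta+\theta M_t$ before $T_R$, and the barrier $\beta$ from $T_R$ on. For small $\varepsilon$ this strategy belongs to $\Pi_\varepsilon$, and*

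$$\Sigma_0-\operatorname{Var}Z\ge(\lambda+o(1))\,|\Gamma|\sqrt{\varepsilon\bar K/\gamma} .$$

*Proof.* By (2.12), $\theta R\to0$. For small $\varepsilon$, the continuous process $\beta+\theta\min(M_t,R)$ therefore stays in $[\alpha_1,\bar b)$ and above $1$. Skorokhod reflection of $\log Y$ below its logarithm defines the strategy up to $T_R$, and the strategy is admissible.

Up to $T_R$, dividends are paid where $h=\theta M$, apart from two possible lump sums during which $|h|\le|\theta|M$. One is at time $0$ and is at most $|\theta|m_0^2$. The other is at $T_R<\tau$ and has present value at most $R$. After $T_R$, dividends are paid where $h=0$.

Let $\varepsilon'=J^*-\mathbb EZ$. By Lemma 2.2,

$$\varepsilon'\le(\gamma+o(1))\theta^2K_3 .\tag{2.13}$$

Apply Lemma 2.3 with $\max(\varepsilon,\varepsilon')$ in place of $\varepsilon$. With (2.6), this gives $K_3\le N_3(R)\le C\bar K+CR^2\max(\varepsilon,\varepsilon')$. Hence $\varepsilon'\le C\varepsilon+o(1)\max(\varepsilon,\varepsilon')$, and so $\varepsilon'\le C_0\varepsilon$ for a fixed $C_0$.

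Section 2.5 now applies and gives $K_3\sim\bar K$. Then (2.13) improves to $\varepsilon'\le(\lambda^2+o(1))\varepsilon\le\varepsilon$. Moreover,

$$\Delta=\theta K_3+O(\theta^2)+O\big(|\theta|R^3q(R)\big)\sim\theta\bar K .$$

The last formula of Lemma 2.6, applied from the state at $T_R$, bounds the conditional second moment of $Z-Z_{T_R}$ by $CR^2$. Thus $\mathbb E[Z^2;T_R<\tau]\le CR^2q(R)=O(R\varepsilon)$. By Lemma 2.6,

$$\Sigma_0-\operatorname{Var}Z\ge\Gamma\Delta-CR\varepsilon-2J^*\varepsilon .$$

The last two terms are $o(\sqrt{\varepsilon\bar K})$ by (2.12). ∎

### 2.7 The least variance

**Theorem 2.8.** *Let $1<y_0\le\beta$ and $k=k(\beta)$. As $\varepsilon\downarrow0$, the following hold.*

*(i) If $k<2$, then $\Sigma(\varepsilon)\asymp\varepsilon^{-(2-k)/(k-1)}$.*

*(ii) If $k=2$, then $\Sigma(\varepsilon)=2v_0I_*\log(1/\varepsilon)+O(1)$.*

*(iii) If $2<k<3$, or if $k\ge3$ and the barrier is not adjustable, then $\Sigma_0-\Sigma(\varepsilon)\asymp\varepsilon^{(k-2)/(k-1)}$.*

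*(iv) If $k=3$ and the barrier is adjustable, then $\Sigma_0-\Sigma(\varepsilon)\sim|\Gamma|\sqrt{I_*\varepsilon\log(1/\varepsilon)/(2\gamma)}$.*

*(v) If $k>3$ and the barrier is adjustable, then $\Sigma_0-\Sigma(\varepsilon)\sim|\Gamma|\sqrt{I_3\varepsilon/\gamma}$.*

*Proof.* *Lower bounds on the variance.* Let $\pi\in\Pi_\varepsilon$, so that $\operatorname{Var}Z\ge\mathbb EZ^2-(J^*)^2$. If $k<2$, Lemma 2.3 gives

$$\mathbb EZ^2=2\int_0^\infty\mathbb E(Z-r)^+dr\ge cR^{2-k}.$$

If $k=2$, use Lemma 2.6. If $k>2$, the same lemma gives

$$\Sigma_0-\operatorname{Var}Z\le\Gamma\Delta+CR\varepsilon,\qquad R\varepsilon=\varepsilon^{(k-2)/(k-1)} .$$

It remains to bound $\Gamma\Delta$.

- If $2<k<3$, then (2.7) and (2.9) give $|\Delta|\le C\sqrt{\varepsilon R^{3-k}}=CR\varepsilon$.
- Suppose the barrier is not adjustable. If $\alpha_1>\beta_0$, then $|h|\le C\ell$ wherever dividends are paid, so $|\Delta|\le CR\varepsilon$. Otherwise either $\Gamma=0$, or $\alpha_1=\beta_0$ and $\Gamma<0$. In the last case $\Delta\ge0$, so in both $\Gamma\Delta\le0$.
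- Suppose $k\ge3$ and the barrier is adjustable. By Cauchy–Schwarz, Lemmas 2.2 and 2.5, and (2.10),
$$\Delta^2\le\mathbb E\int\ell\,dZ\cdot\mathbb E\int_0^{T_R}M^2\frac{h^2}{\ell}dZ\le\varepsilon\Big(\frac{K_3}{\gamma}+C\,\mathbb E\int_0^{T_R}M^2|h|\,dZ\Big)=(1+o(1))\frac{\varepsilon\bar K}{\gamma}.$$
The term $CR\varepsilon$ is negligible by (2.12).

*Constructions.* For (iv) and (v), use Lemma 2.7 and let $\lambda\uparrow1$. When $k=3$, we have $\log R=\frac12\log(1/\varepsilon)$.

For (i)–(iii), choose $\bar z$ with $\mathbb E(Z^*-\bar z)^+=\varepsilon$. Theorem 2.4 gives $\bar z\asymp R$. Follow the barrier at $\beta$ until the discounted dividends reach $\bar z$, and pay nothing afterwards. This strategy lies in $\Pi_\varepsilon$, and $Z=\min(Z^*,\bar z)$.

- If $k<2$, then $\mathbb EZ^2\le C\bar z^{2-k}$ by Theorem 2.4.
- If $k=2$, take $T_R$, $\tau$ and $q$ under the barrier at $\beta$. Then $\mathbb EZ^2\le\mathbb E[(Z^*)^2;T_R=\tau]+\bar z^2q(R)=2v_0I_*\log R+O(1)$.
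- If $k>2$, then $(Z^*)^2-Z^2\ge2\bar z(Z^*-\bar z)^+$. Hence $\Sigma_0-\operatorname{Var}Z\ge2(\bar z-J^*)\varepsilon\ge cR\varepsilon$. ∎

Tuning the solvency level, as ACHW propose, produces a constant barrier. Let $\Sigma_B(\varepsilon)$ be the least variance among constant barriers in $\Pi_\varepsilon$.

**Corollary 2.9.** *Let $1<y_0<\beta$ and $k>2$, and let the barrier be adjustable. Then*

$$\lim_{\varepsilon\downarrow0}\frac{\Sigma_0-\Sigma_B(\varepsilon)}{\Sigma_0-\Sigma(\varepsilon)}=\begin{cases}0,&2<k\le3,\\I_2/\sqrt{I_1I_3}<1,&k>3.\end{cases}$$

*Proof.* By (2.3), a barrier $b\le y_0$ satisfies $J^*-\mathbb EZ\ge\ell(y_0)\mathbb EZ$, so its loss is bounded away from zero. A barrier $b\ge y_0$ loses $I_1(1-w_1'(\beta)/w_1'(b))$. This is small only near $\beta$, where it is asymptotic to $\gamma I_1(b-\beta)^2$.

By Remark 2.1 and Lemma 2.6, the variance for $b$ near $\beta$ is $2v_0I_2-I_1^2$, evaluated with $b$ in place of $\beta$. Since $w_1''(\beta)=0$, its derivative at $\beta$ is $-\Gamma I_2$. Hence

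$$\Sigma_0-\Sigma_B(\varepsilon)\sim|\Gamma|I_2\sqrt{\varepsilon/(\gamma I_1)},$$

and Theorem 2.8 gives the limits.

For $k>3$, Lemma 2.5 and (2.11) show that $I_p=\mathbb E\int M^{p-1}dZ^*$ for $p=1,2,3$. Equality in $I_2^2\le I_1I_3$ would make $M$ almost everywhere constant for the measure $dZ^*d\mathbb P$. This contradicts $K_k\to\infty$. ∎

## 3 When the coefficient of variation is bounded

### 3.1 The models with ruin and with capital injections

In this section $y_0>1$ is arbitrary, and we treat two models together. In the model with ruin, the value is $J=\mathbb EZ$ and $\beta$ is as before.

In the model with capital injections, the least capital needed to keep $Y\ge1$ is injected, and $\tau=\infty$. The value is $J=\mathbb E[Z-\kappa Z^{\rm in}]$, where $\kappa>1$ and $Z^{\rm in}$ is the present value of the injections. ACHW (Section 3.4 and the proof of Lemma 3.2) show that, for $y\le b$, the value of the dividend barrier $b$ is a strictly increasing affine function of a coefficient $C_1(b)$. This coefficient strictly increases up to a level $\beta_2^*>1$ and strictly decreases afterwards. In this model we put $\beta=\max(\alpha_1,\beta_2^*)$.

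In both models, if $b\ge\alpha_1$ and $b\ne\beta$, the barrier $\beta$ has strictly larger value than the barrier $b$ from every state with $1<y\le\min(b,\beta)$. Variance and coefficient of variation always refer to $Z$.

**Lemma 3.1.** *In both models, $Z$ is essentially unbounded under every barrier $b>1$. Stopping the dividends of a strategy, possibly partway through a lump sum, lowers its value by at most the expected present value of the dividends forgone.*

*Proof.* Fix $n$. Since $|\rho|<1$, with positive probability $M\ge m_0/2$ on $[0,1]$ while the uncontrolled $\log Y_t$ stays within a small fixed distance of $\log y_0+nt$. On this event the reflected ratio stays above $1$ on $[0,1]$, and $Z\ge\frac12m_0(n-C)$. This proves the first claim.

The second claim is immediate with ruin. With injections, write $\log Y=x+L$, where $x$ includes the effect of dividends and $L$ is the Skorokhod regulator at zero. Then $Z^{\rm in}=\int M\,dL$, and

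$$L_t-L_s=\sup_{s\le u\le t}(x_s-x_u-\log Y_s)^+ .$$

Stopping dividends increases the increments of $x$, and hence increases $Y$. So the increments of $L$ can only fall, and so can $Z^{\rm in}$. ∎

### 3.2 Barrier strategies are not optimal

**Theorem 3.2.** *In either model, suppose that the barrier strategy at $b>1$ has finite variance, where $b\ge\alpha_1$ and $b\ne\beta$. Then some admissible strategy has strictly larger value, strictly smaller variance and strictly smaller coefficient of variation.*

*Consequently, if a finite bound on the coefficient of variation or on the variance excludes the barrier at $\beta$, then no barrier $b>1$ maximises the value subject to that bound.*

*Proof.* Let $\pi$ be the barrier strategy at $b$. The event $\{\tau>1,\ 1<Y_1<\min(b,\beta)\}$ has positive probability. Switching to the barrier $\beta$ at time $1$ on this event strictly raises the value.

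Now cap the discounted dividends paid after time $1$ at a large constant. By Lemma 3.1, we obtain a strategy $\pi'$ that agrees with $\pi$ on $[0,1]$, with $J(\pi')>J(\pi)$ and $\mathbb E(Z')^2<\infty$.

Let $\xi$ be the conditional value of $\pi'$ minus that of $\pi$, given $\mathcal F_1$. Since $\mathbb E\xi>0$, for some $n$ the event

$$B=\{\xi>1/n,\ \mathbb E[Z^2+(Z')^2\mid\mathcal F_1]\le n\}$$

has positive probability. As $\mathcal F_1$ is atomless, for small $s>0$ it contains an event $B_s\subset B$ of probability $s$. Follow $\pi'$ on $B_s$ and $\pi$ elsewhere, and call the discounted dividends $Z^{(s)}$. The value is at least $J(\pi)+s/n$, and the first two moments of $Z^{(s)}$ differ from those of $Z$ by $O(s)$.

Choose $z_s$ with $\mathbb E(Z^{(s)}-z_s)^+=s/(2n)$. For each fixed $z$, Lemma 3.1 gives

$$\liminf_{s\downarrow0}\mathbb E(Z^{(s)}-z)^+\ge\mathbb E(Z-z)^+>0 .$$

Hence $z_s\to\infty$. Cap the discounted dividends at $z_s$, and write $\hat Z=\min(Z^{(s)},z_s)$. By Lemma 3.1 the value is still at least $J(\pi)+s/(2n)$, while

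$$\mathbb E\hat Z=\mathbb EZ+O(s),\qquad\mathbb E\hat Z^2\le\mathbb EZ^2+O(s)-z_ss/n .$$

Since $z_s\to\infty$, both the variance and the ratio $\mathbb E\hat Z^2/(\mathbb E\hat Z)^2$ are strictly smaller than under $\pi$ for small $s$. ∎

**Remark 3.1.** The conjecture in Remark 1.1 of ACHW is informal. We read it as saying that a barrier maximises the value among all admissible strategies that meet the bound. Theorem 3.2 disproves this whenever the bound excludes the barrier at $\beta$. It does not contradict the narrower statement that a barrier maximises the value for each fixed $\alpha_1$ when no bound is imposed.

## 4 Numerical illustrations

The figures below are rounded evaluations of the formulas in Section 2.

### 4.1 The impact of a moving barrier

The first parameter set of ACHW has $\delta=0.055$, $\mu_A=0.05$, $\mu_L=0.04$, $\sigma_A=0.03$, $\sigma_L=0.01$, $\rho=0.5$, $a_0=1.2$ and $m_0=1$. Without a solvency constraint, $\beta\approx1.263$, $k>301$ and $\Gamma\approx0.20$. Since $\Gamma>0$, a small rise in the barrier lowers the variance, which agrees with their simulations.

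Here $I_1\approx0.778$, $I_2\approx0.388$ and $I_3\approx0.256$, so $I_2^2/(I_1I_3)\approx0.76$. In the limit of small reductions in variance, the moving barrier costs about 76% as much as the best constant barrier, and no strategy costs less.

### 4.2 The impact of the solvency constraint

Keep the same rates, but take $\sigma_A=\sigma_L=0.2$ and $\rho=7/8$. Then $P_p(s)/\sigma^2=p(s^2-s+4)+2s-7$, so

$$\Theta(2)=\int_0^\infty\frac{ds}{2s^2+1}=\frac{\pi}{2\sqrt2}\approx1.111,\qquad\Theta(3)\approx0.443,\qquad\log\beta_0\approx0.821 .$$

Without a solvency constraint, $2<k<3$ and the variance is finite. With a solvency level $\alpha_1\ge e^{\pi/(2\sqrt2)}\approx3.04$, the optimal strategy has infinite variance. The stabilising effect seen by ACHW therefore does not hold for all parameters.

Now remove the constraint and vary $\delta$. At $\delta=0.052$ we have $\Theta(2)\approx0.88<\log\beta_0\approx1.18$, so $k<2$. At $\delta=0.07$ we have $\Theta(3)\approx0.74>\log\beta_0\approx0.36$, so $k>3$. Both critical values $k=2$ and $k=3$ occur in between.

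## A Proof of Lemma 2.1

We have $\sigma^2\sigma_L^2-\eta^2=\sigma_A^2\sigma_L^2(1-\rho^2)>0$. So the coefficient of $p$ in $P_p(s)$ is at least $c(1+s^2)$. Hence there is a least $p_*$ with $P_{p_*}\ge0$ on $[0,\infty)$, and $P_{p_*}$ has a zero there. Evaluation at $s=0$ gives $p_*\ge1+2(\delta-\mu_L)/\sigma_L^2>1$.

On $(p_*,\infty)$, the function $\Theta$ is finite, continuous and strictly decreasing. It tends to $\infty$ as $p\downarrow p_*$, by monotone convergence, and to $0$ as $p\to\infty$. This proves the claims about $k(b)$.

For $p\ge1$, put $x=\log y$ and $s(x)=yw_p'(y)/(p\,w_p(y))$. As long as $w_p>0$, equation (2.1) becomes

$$\sigma^2s'(x)=-P_p(s(x)),\qquad s(0+)=+\infty .$$

The function $w_p$ is positive up to and including the first zero of $w_p'$. If $p\le p_*$, then $s$ cannot reach the largest non-negative root of $P_p$, so $w_p'$ never vanishes. If $p>p_*$, separation of variables shows that $s$ first reaches zero at $x=\Theta(p)$. The claims about $w_p'$ follow. ∎
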